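# How Many Take-Overs? Global Convergence and a Cubic Law for Online Switched System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest online method for identifying a switched linear system gives each sample to the candidate estimate with the smallest residual and applies a Kaczmarz step to that candidate. Du, Ozay and Balzano observed that a newly active subsystem can then *take over* a candidate that has already learned another one. We ask how many take-overs can occur. For regressor directions with a regular density in dimension at least three, we prove that the cumulative error, the number of misassignments and the number of take-overs up to time $T$ all have expectation $O(1+R_0^3+\sigma T)$. Here $R_0$ is the size of the initialization and $\sigma$ is the relative noise level. The bound holds for any number of subsystems, every initialization and arbitrary, even adaptive, switching. Without noise, the method therefore converges globally with probability one. The exponent three is sharp.

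## 1 Introduction

A Switched AutoRegressive eXogenous (SARX) system produces each output with one of several linear subsystems, and the active subsystem is not observed. A common online identification scheme keeps a list of candidate estimates, assigns each new sample to one of them, and updates only that one.

Du, Ozay and Balzano [3] describe a weakness of assignment by minimum residual. After a switch, the candidate closest to the new subsystem may be the one that has just learned the old subsystem. It is then dragged away, while a poorly initialized candidate stays unused. They propose a modified criterion to discourage these take-overs. We study the phenomenon itself: *if nothing is done about take-overs, do they go on forever, and if not, how many are there?*

### 1.1 Prior Work

Two-step algorithms based on residuals appear in [2, 5]. The algorithm of [3] uses randomized Kaczmarz updates [9], and its convergence theorem requires accurate initial estimates. The algebraic method of [11] converges globally without noise, but works in a lifted space whose dimension grows combinatorially with the number of subsystems. For two components, globally convergent online algorithms are given in [7, 8]. Tan and Vershynin [10] prove fast convergence of Kaczmarz iterations from arbitrary initialization in phase retrieval, which corresponds to two subsystems $\pm w$. Efficient learning of regression mixtures by purpose-built algorithms is a separate line of work, see [1].

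The closest result is due to George, Yaniv and Needell [4]. They prove almost sure convergence of minimum-residual Kaczmarz iterations for any number of components. Their data are drawn independently from a finite noise-free set of equations, and their proof uses finiteness to keep the iterates bounded. Their theorem also requires *random swaps*: with positive probability a sample goes to a random candidate. Their experiments use no swaps, a case that their global theorem leaves open.

### 1.2 Contributions and Outline

We prove a global guarantee for the unmodified rule, with no swaps, restarts, projections or decreasing step sizes (Theorem 12). It allows any number of subsystems, adaptive switching and adversarial bounded noise. To our knowledge, no global guarantee for this rule was known. We also show that under slow switching a distant initial candidate causes order $R_0^3$ take-overs, matching the upper bound (Theorem 14).

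As in [4], the plan is to control the size of the iterates and then show that they are captured near the truth. Here the iterates have no a priori bound and no swaps are available, so both parts need new arguments. Our Lyapunov function adapts the cluster constructions of Graf [6] and Yafaev [12] from many-body scattering theory.

Section 2 states the problem and Section 3 explains the mechanism. Section 4 gives the results, and Section 5 applies them to SARX trajectories. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System and Algorithm

The data satisfy
$$y_t=w_{z_t}^\top\phi_t+n_t,\qquad z_t\in[m],$$
where $m\ge2$ and $w_1,\dots,w_m\in\mathbb R^n$ have minimum pairwise distance $d>0$. In a SARX system, $\phi_t=[y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c}]^\top$, where $u_t$ is the input. Put $g_t=\phi_t/\|\phi_t\|$ and $\xi_t=n_t/\|\phi_t\|$.

The algorithm keeps a configuration $X=(x_1,\dots,x_k)$ of $k\ge m$ candidates. At step $t$ it computes
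$$s_j=\frac{x_j^\top\phi_t-y_t}{\|\phi_t\|}=g_t^\top(x_j-w_{z_t})-\xi_t .$$
The *winner* $\hat z_t$ minimizes $|s_j|$, with ties broken arbitrarily. Only the winner is updated:
$$x_{\hat z_t}\leftarrow x_{\hat z_t}-s_{\hat z_t}g_t .$$
These dynamics are invariant under translation and scaling of the parameter space, with the noise scaled accordingly. We therefore take $\|w_i\|\le1$.

### 2.2 Assumptions

Let $(\mathcal F_t)$ be a filtration for which $X_t$, $g_t$, $\xi_t$ and $z_{t+1}$ are $\mathcal F_t$-measurable. The switching may thus depend on all past data and on the current candidates.

**Assumption 1.** We have $n\ge3$. Given $\mathcal F_{t-1}$, the direction $g_t$ has a density with respect to the uniform distribution on the sphere. This density is $\Lambda$-Lipschitz and takes values in $[1/\Lambda,\Lambda]$.

**Assumption 2.** For all $t$, $|\xi_t|\le\sigma$.

Assumption 1 holds, for example, for independent nondegenerate Gaussian regressors whose mean and covariance depend on the subsystem. Assumption 2 is the signal-to-noise lower bound of [3]. The noise is otherwise arbitrary.

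### 2.3 Goal

Let $R(X)=\max_j\|x_j\|$, $R_t=R(X_t)$ and $D_i(X)=\min_j\|x_j-w_i\|$. The *error* at step $t$ is $e_t=D_{z_t}(X_{t-1})$.

A candidate is *attached* to subsystem $i$ when it is within $d/3$ of $w_i$. A *take-over* occurs when a candidate becomes attached to a subsystem different from the last one it was attached to. A *misassignment* is a step whose winner, before the update, is not attached to the active subsystem. We want to bound the cumulative error and the numbers of these two events.

## 3 Why Take-Overs Can End

Persistent excitation alone does not end take-overs. Suppose that noise-free regressors cycle through the coordinate vectors, that $x_1=0$, and that the other candidates equal $(4,\dots,4)$. Candidate 1 stays in $[-1,1]^n$ and wins every sample, so it follows the switching forever.

Under Assumption 1, the solution hyperplane of a sample occasionally passes close to a distant candidate. Heuristically, a candidate at distance $R$ wins a fraction $1/R$ of the poorly explained samples. Each win lowers $R^2$ by a constant on average, which suggests a total of $R^3$.

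Two effects obstruct a proof. A distant candidate can be hidden behind a nearer one, and so never win. Also, distant candidates that are nearly collinear with the subsystems compete for the same samples. This biases their residuals by an amount comparable to the inward drift. Section 4.2 deals with both effects.

## 4 Theoretical Results

We use the following conventions.

- Constants $c,C>0$ depend only on $n,k,\Lambda$ and the $w_i$. Constants $K$ may also depend on the parameters of a lemma.
- For a single step we drop $t$ and condition on the past. We write $w=w_z$ and $s=s_{\hat z}$, and $\Delta$ denotes an increment.
- For a bounded stopping time $T$, let $\mathcal E=\mathbb E\sum_{t\le T}e_t$. Let $N_h$ be the expected number of steps $t\le T$ with $e_t\ge h$.
- We set $h/0=\infty$.

If the winner moves from $x$ to $x'$, then
$$|s|\le e+\sigma,\qquad \|x'\|^2-\|x\|^2=-s^2-2s(g^\top w+\xi)\le(1+\sigma)^2, \tag{1}$$
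$$\|x'-w\|^2=\|x-w\|^2-\big(g^\top(x-w)\big)^2+\xi^2. \tag{2}$$
In particular $\mathcal E<\infty$. The assumptions are preserved when the process is restarted at a stopping time, so every result can be applied from such a time.

### 4.1 Preliminary Results

Write $\|r\wedge r'\|$ for the area of the parallelogram spanned by $r$ and $r'$.

**Lemma 3.** There is $c_0\in(0,1/8)$ such that the following hold.

(i) $P(|g^\top r|\le h)\le Ch/\|r\|$ and $P(|g^\top r|\le h,\ |g^\top r'|\le h')\le Chh'/\|r\wedge r'\|$.

(ii) Let $\ell$ be a line through $w$ with unit direction $\theta$. Let $0<\delta\le1\le L$, $h=c_0\delta$ and $\sigma\le h/4$. With probability at least $ch/L$, we have $h/2\le L|g^\top\theta|\le h$, and all candidates at distance at least $\delta$ from $\ell$ have $|s_j|>3h$. On this event, any candidate within $h$ of $\ell$ and within $L$ of $w$ has $|s_j|<3h$.

(iii) Let $\ell$ be a line through some $w_i$. The probability that candidate $j$ wins and lands within $\delta>0$ of $\ell$ is at most $C(\sqrt\delta+\sigma)/\min(e,1)$. If $\|x_j\|\ge5$, it is also at most
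$$\frac C{\|x_j\|}\Big[\min(e,\sqrt\delta)+\sigma+\sqrt\delta\,(e+\sigma)\Big].$$

**Lemma 4.** There is $d_0\in(0,1)$ such that the following hold for every bounded stopping time $T$.

(i) $\mathcal E\le C\big(1+R_0+\mathbb E\sum_{t\le T}\min(e_t,d_0)+\sigma\mathbb ET\big)$.

(ii) If $h,\sigma\le d_0$ and only subsystems in a set $I$ are active up to time $T$, then
$$\mathbb E\sum_{t\le T}\min(e_t,h)\le C\Big(\sum_{i\in I}\min(D_i(X_0),h)+hN_h+\sigma\mathbb ET\Big).$$

(iii) For each $\varepsilon>0$ there is $h>0$, independent of $T$ and $X_0$, such that $\mathbb E\sum_{t\le T}\min(e_t,h)\le\varepsilon\mathcal E+C(1+\sigma\mathbb ET)$ whenever $\sigma\le d_0$.

### 4.2 Return of Distant Candidates

Call candidate $j$ *outer* if $\|x_j\|\ge R/2$. A step is *$\delta$-clear* if, for some outer $j$, all other candidates are at distance at least $\delta$ from the line through $w$ and $x_j$. An *$R_*$-excursion* is a bounded stopping time $T$ with $R_{t-1}>R_*$ for all $t\le T$.

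The first lemma shows that switching cannot keep all outer candidates hidden.

**Lemma 5.** There are $\delta\in(0,1]$ and $C$ such that, for large $R_*$ and small $\sigma$, every $R_*$-excursion satisfies
$$\mathcal E\le C(U+1+R_0+\sigma\mathbb ET),$$
where $U$ is the expected number of $\delta$-clear steps up to $T$.

The next inequality gives the bias from competition a definite sign.

**Lemma 6.** Let $f_j(\tau)=L_j\tau+\gamma_j$ be finitely many affine functions with $L_j\neq0$, and let $j(\tau)$ minimize $|f_j(\tau)|$. For every $\rho\ge0$,
$$\int_{\mathbb R}\gamma_{j(\tau)}f_{j(\tau)}(\tau)\,\mathbf 1\{|f_{j(\tau)}(\tau)|<\rho\}\,d\tau\le0 .$$

To use it, we group distant candidates into nearly collinear clusters. A nonempty set $J\subset[k]$ is *$(\eta,\eta')$-separated* if $\|x_j\|\ge\eta R$ for $j\in J$ and $\|x_l\|\le\eta'R$ for $l\notin J$. For a partition $\pi$ of $J$, define
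$$q_\pi=\sum_{B\in\pi}\ \min_{\|\theta\|=1}\sum_{j\in B}\|x_j-\theta\theta^\top x_j\|^2 .$$
Let $\theta_B$ attain the minimum for block $B$, and put $a_j=x_j-\theta_B\theta_B^\top x_j$ for $j\in B$. Set
$$M_\pi=s\big(g^\top(a_{\hat z}-w)-\xi\big)\quad\text{if }\hat z\in J,\qquad M_\pi=0\quad\text{otherwise}.$$

**Lemma 7.** Given $\varepsilon,\eta>0$ and $A\ge1$, there are $A',\eta',K>0$ such that the following holds for $\sigma\le1$ and large $R$. Suppose that $J$ is $(\eta,\eta')$-separated, that $q_\pi\le A^2$, and that $q_{\pi'}\ge A'^2$ for every partition $\pi'$ strictly coarser than $\pi$. Then
$$\mathbb E\big[M_\pi\mathbf 1\{|s|<8(A+2)\}\big]\le(\varepsilon e+K\sigma)/R .$$

We combine these estimates first over partitions and then over the sets $J$.

**Lemma 8.** Given $\varepsilon,\eta>0$, there are $\eta',K>0$ and functions $V_J$ with $1\le V_J-\sum_{j\in J}\|x_j\|^2\le K$ that have the following property. For $\sigma\le1$, every step satisfies $\Delta V_J\le Y_J$ for a random variable with $|Y_J|\le K\min(|s|,1)$. If $J$ is $(\eta,\eta')$-separated and $R$ is large, then
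$$\mathbb EY_J\le-\tfrac12\mathbb E\big[\min(s^2,1)\mathbf 1\{\hat z\in J\}\big]+(\varepsilon e+K\sigma)/R .$$

**Lemma 9.** Given $\delta\in(0,1]$ and $\varepsilon>0$, there is a function $0\le W\le K(1+R^3)$ such that, for large $R$ and small $\sigma$,
$$\mathbb E\Delta W\le-c\delta^3\,\mathbf 1\{\text{the step is }\delta\text{-clear}\}+\varepsilon e+K\sigma .$$
The constant $c$ does not depend on $\varepsilon$.

**Theorem 10 (Return).** There are $R_*,\sigma_*,C>0$ such that, for $\sigma\le\sigma_*$, every $R_*$-excursion satisfies $\mathcal E\le C(1+R_0^3+\sigma\mathbb ET)$.

### 4.3 Global Convergence Results

From a bounded region, no switching strategy can rule out capture.

**Lemma 11.** For every $R_*$ there is $p\in(0,1)$ such that, whenever $R_0\le R_*$ and $\sigma\le p$,
$$P\Big(\sum_{t\le p/\sigma}e_t\le1/p\Big)\ge p. \tag{3}$$

**Theorem 12 (Global Convergence).** Under Assumptions 1 and 2, for every initialization, switching strategy, noise level $\sigma\ge0$ and horizon $T$,
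$$\mathbb E\sum_{t=1}^Te_t\le C\,(1+R_0^3+\sigma T).$$
The same bound holds for the expected numbers of take-overs and of misassignments up to time $T$.

**Corollary 13 (Convergence Without Noise).** Let $\sigma=0$. Almost surely there are finitely many take-overs and misassignments, every candidate converges, and every subsystem that is active infinitely often is the limit of a candidate. If $k=m$ and all subsystems are active infinitely often, then after relabeling $x_i\to w_i$ for all $i$, and $\hat z_t=z_t$ for all large $t$.

### 4.4 Sharpness

**Theorem 14 (Cubic Law).** Let $k=m$ and $\sigma=0$, and let the subsystems be active in cyclic order for $T_d$ steps each. Suppose that some candidate starts in the unit ball. If $T_d\ge C$ and $R_0\ge C$, then the expected total number of take-overs and $\mathbb E\sum_{t\ge1}e_t$ both lie between $cR_0^3$ and $CR_0^3$.

The term $\sigma T$ in the error bound is also necessary. If one subsystem is always active and $|\xi_t|=\sigma$, then (2) shows that an initial error of at least $\sigma$ never falls below $\sigma$.

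## 5 Discussions and Extensions

### 5.1 Regressors from a SARX Trajectory

Consecutive SARX regressors share entries, so they do not satisfy Assumption 1. A simple thinning restores it. Fix $\Gamma>0$, and pass sample $t$ to the algorithm only if $n$ divides $t$, $\|\phi_{t-n}\|\le\Gamma$ and $\|\phi_t\|\ge1$.

**Corollary 15.** Let $n_c\ge1$, $n=n_a+n_c\ge3$ and $|n_t|\le n_{\max}$. Let the inputs be independent standard Gaussian variables, independent of the initial condition, switching and noise. For Lebesgue almost every $(w_1,\dots,w_m)$, Theorem 12 holds along the retained samples with $\sigma=n_{\max}$ and with $C$ depending also on $\Gamma$. Without noise, every subsystem that generates infinitely many retained samples is identified almost surely.

### 5.2 Scope

The constant $C$ comes partly from compactness, and we do not claim that it is polynomial in $n$ or $k$. Our hypotheses also do not contain those of [3]. That paper assumes a margin between the subsystem outputs on every sample, whereas we assume a density and allow ambiguous samples.

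## 6 Conclusions

With sufficiently diverse regressors and no noise, take-overs are a transient of the minimum-residual rule, for any switching and any initialization. The transient can be long, since its worst-case size is cubic in the initial distance. This gives a quantitative reason for safeguards such as the one in [3].

Three questions remain open: the dependence of $C$ on the dimension, whether the thinning in Corollary 15 can be removed, and whether the criterion of [3] has a similar global guarantee.

## References

[1] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[2] L. Bako, K. Boukharouba, E. Duviella, and S. Lecoeuche. A recursive identification algorithm for switched linear/affine models. *Nonlinear Analysis: Hybrid Systems*, 5(2):242–253, 2011.

[3] Z. Du, N. Ozay, and L. Balzano. A robust algorithm for online switched system identification. arXiv:1805.01111, 2018.

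[4] E. George, Y. Yaniv, and D. Needell. Multi-randomized Kaczmarz for latent class regression. arXiv:2212.03962, 2022.

[5] A. Goudjil, M. Pouliquen, E. Pigeon, and O. Gehan. Convergence analysis of a real-time identification algorithm for switched linear systems with bounded noise. In *IEEE CDC*, pages 2957–2962, 2016.

[6] G. M. Graf. Asymptotic completeness for $N$-body short-range quantum systems: a new proof. *Comm. Math. Phys.*, 132:73–101, 1990.

[7] Y. Liu, Z. Liu, and L. Guo. Global convergence of online identification for mixed linear regression. arXiv:2311.18506, 2023.

[8] Y. Liu, Z. Liu, and L. Guo. Learning a class of mixed linear regressions: global convergence under general data conditions. arXiv:2503.18500, 2025.

[9] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15(2):262–278, 2009.

[10] Y. S. Tan and R. Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837, 2019.

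[11] R. Vidal. Recursive identification of switched ARX systems. *Automatica*, 44(9):2274–2287, 2008.

[12] D. Yafaev. Radiation conditions and scattering theory for $N$-particle Hamiltonians. *Comm. Math. Phys.*, 154:523–554, 1993.

## A Proofs for Preliminary Results in Section 4.1

### A.1 Proof for Lemma 3

(i) It suffices to treat uniform $g$. Write $g=G/\|G\|$ with $G$ standard Gaussian. Since $\|G\|$ is independent of $g$, each probability is at most $1/P(\|G\|\le1)$ times the corresponding probability for $G$. Bounding the Gaussian densities gives the claims.

(ii) The event $h/2\le L|g^\top\theta|\le h$ has probability at least $ch/L$. If $|s_j|\le3h$, then $|g^\top(x_j-w)|\le4h$. For a candidate at distance at least $\delta$ from $\ell$, both events occur with probability at most $Ch^2/(L\delta)=Cc_0h/L$, by (i). Take $c_0$ small and use a union bound. The last claim follows from $|s_j|\le h+h+\sigma$.

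(iii) Since $n\ge3$, some affine hyperplane contains $\ell$ and $x_j$. Let $v$ be its unit normal. Landing within $\delta$ of $\ell$ forces $|s_j||v^\top g|\le\delta$, so $|s_j|\le\sqrt\delta$ or $|v^\top g|\le\sqrt\delta$. Part (i) gives the first bound.

A winner has $|g^\top(x_j-w)|\le e+2\sigma$. In the first alternative this improves to $\min(e,\sqrt\delta)+2\sigma$. If $\|x_j\|\ge5$, then $|v^\top(x_j-w)|=|v^\top(w_i-w)|\le2$ gives $\|(x_j-w)\wedge v\|\ge\|x_j\|/2$. The two estimates in (i) now give the second bound. ∎

### A.2 Proof for Lemma 4

Put $\tilde D_i=(\sum_j1/r_j)^{-1}$ with $r_j=\|x_j-w_i\|$, extended continuously to $r_j=0$. Then $D_i/k\le\tilde D_i\le D_i$. The derivatives $\partial\tilde D_i/\partial r_j=(\tilde D_i/r_j)^2$ sum to at most one.

Take $i=z$. By (2), $\Delta\tilde D_z\le\sigma$. By Lemma 3(i), with probability at least $1/2$ all candidates satisfy $|g^\top(x_j-w)|\ge cr_j$. If $e>\sigma$, the winner then has $r_j\le3e/c$. Apart from an additive $\sigma$, its distance shrinks by the factor $\sqrt{1-c^2}$, which increases $\sum_j1/r_j$ by a constant factor. The case $e\le\sigma$ is immediate, so with a new $c$,
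$$\Delta\tilde D_z\le\sigma\ \text{ always},\qquad P(\Delta\tilde D_z\le-c\tilde D_z+2\sigma)\ge\tfrac12. \tag{4}$$

(ii) Let $Z=\sum_{i\in I}\min(\tilde D_i,h)$, take $d_0\le d/8$, and consider a step with $e<h$. By (4), the term $i=z$ has drift at most $-ce+2\sigma$.

A winner within $d/4$ of $w$ stays at distance at least $d/2$ from the other $w_i$. It changes each other term by at most $4h^2(e+\sigma)/d^2$. Any other winner occurs with probability at most $C(e+\sigma)$ and changes each term by at most $h$. For small $d_0$, every step therefore satisfies
$$\mathbb E\Delta Z\le-c\min(e,h)+C\sigma+Ch\mathbf 1\{e\ge h\}.$$
Sum up to $T$.

(i) We have $|\tilde D_1-\tilde D_z|\le2$, so (4) gives $\mathbb E\Delta\tilde D_1\le-ce+4+2\sigma$. Also $\Delta\tilde D_1\le e+\sigma$. Using the first bound for large $e$ and the second otherwise gives $\mathbb E\Delta\tilde D_1\le-ce/2+C\min(e,d_0)+2\sigma$. Sum up to $T$.

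(iii) Average (ii) over $h_r=2^{-r}d_0$ for $r=1,\dots,Q$. Since $\sum_rh_rN_{h_r}\le2\mathcal E$, we get
$$\mathbb E\sum_{t\le T}\min(e_t,h_Q)\le C(1+\mathcal E/Q+\sigma\mathbb ET).$$
Take $Q$ large. ∎

## B Proofs for Return Results in Section 4.2

### B.1 Proof for Lemma 5

Call a candidate *inner* if its norm is less than 6. Call a step *half-clear* if, for some outer $j$, all inner candidates are at distance at least $\epsilon_0$ from the line through $w$ and $x_j$. The constant $\epsilon_0$ is fixed below. Let $U'$ be the expected number of half-clear steps.

*Step 1: inner candidates.* We divide the excursion into consecutive trials. At the start of a trial, pick $j$ of largest norm and freeze the lines $\ell_i$ through $w_i$ and $x_j$.

A trial has stages $r=0,\dots,k$. Stage $r$ starts with $r$ marked candidates, each at distance at least $2\delta_r$ from all the lines. We set $\delta_0=1/8$ and choose $h_r\le d_0$ and then $\delta_{r+1}\le\delta_r/4$ successively, small enough for what follows.

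In stage $r$, wait until time $T$ is reached, or $\lfloor h_r/\sigma\rfloor$ steps have passed, or the next step has $e\ge h_r$. By Lemma 4(ii), the expected total movement during the wait is at most $Ch_r$. For small $h_r$, the movement is at most $\delta_r$ with probability at least $1/2$. If it is larger, abandon the trial. Otherwise there are three cases.

1. The wait ended for one of the first two reasons. The trial succeeds.
2. The next step has $e\ge h_r$, and all inner candidates are at distance at least $c_0\delta_r$ from $\ell_z$. The trial succeeds and ends with that step.
3. The next step has $e\ge h_r$, and some inner candidate is closer to $\ell_z$.

In case 3, apply Lemma 3(ii) with $\delta=\delta_r$ and $L=7$. With probability at least $c\delta_r$, the winner is unmarked and moves by at most $\delta_r$. For small $\delta_{r+1}$ and $\sigma$, Lemma 3(iii) shows that with probability at least $c\delta_r/2$ it also lands at distance at least $2\delta_{r+1}$ from all the lines. If so, mark it and start the next stage. If not, abandon the trial.

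Case 3 is impossible at stage $k$. Hence each trial succeeds with conditional probability bounded below.

In case 2, the total earlier movement in the trial is less than 1. Thus $j$ is still outer, and the line through $w$ and $x_j$ has turned by $O(1/R_*)$. For large $R_*$, the step is half-clear with $\epsilon_0=c_0\delta_k/2$. Case 1 occurs at most $1+C\sigma T$ times.

Each trial contains at most $k+1$ steps with $e\ge d_0$, so $N_{d_0}\le C(U'+1+\sigma\mathbb ET)$. By Lemma 4(i) and (ii),
$$\mathcal E\le C_1(U'+1+R_0+\sigma\mathbb ET). \tag{5}$$

*Step 2: the other candidates.* We choose $\epsilon_{r+1}\le c_0\epsilon_r$ successively for $0\le r<k$, and take $\delta=\epsilon_k$.

Consider a half-clear step, with outer candidate $j$, that is not $\delta$-clear. For some $r<k$, no candidate has distance in $[\epsilon_{r+1},\epsilon_r)$ from the line through $w$ and $x_j$. We say that the step has type $r$, and call the candidates at distance less than $\epsilon_{r+1}$ *insiders*. They include $j$ and at least one other candidate, and none is inner. Let $U_r$ be the expected number of steps of type $r$.

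Write $\epsilon=\epsilon_{r+1}$. A pair $\{j,l\}$ of non-inner candidates is *$i$-aligned* if
$$\|(x_j-w_i)\wedge(x_l-w_i)\|\le2\epsilon\max(\|x_j\|,\|x_l\|).$$
Let $H$ be the sum of $\min(\|x_j\|,\|x_l\|)$ over all $i$ and all $i$-aligned pairs. Then $0\le H\le CR$. We view a step as deleting all terms that contain the winner and creating those for its new position.

At a step of type $r$, let $\lambda$ be the smallest norm of an insider. By Lemma 3(ii) with distance $\epsilon_r$ and $L=\lambda+1$, an insider wins with probability at least $c\epsilon_r/\lambda$. Every other insider is $z$-aligned with $j$, so the expected deleted weight is at least $c\epsilon_r$.

At any step, suppose that winner $l$ creates a term with partner $j$. By (1), its old position has $\|x_l\|\ge5$, and its norm at most doubles. Put $\mu=\max(1,\|x_l\|/\|x_j\|)$. The new weight is at most $2\|x_l\|/\mu$, and the winner lands within $5\epsilon\mu$ of the line through $w_i$ and $x_j$. By Lemma 3(iii), the expected created weight is at most $C[\min(e,\sqrt\epsilon)+\sqrt\epsilon\,e+\sigma]$.

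Summing up to $T$ gives
$$c\epsilon_rU_r\le CR_0+C\,\mathbb E\sum_{t\le T}\big[\min(e_t,\sqrt\epsilon)+\sqrt\epsilon\,e_t+\sigma\big].$$
By Lemma 4(iii), we can choose $\epsilon_{r+1}$ so small that $U_r\le\mathcal E/(2kC_1)+C(1+R_0+\sigma\mathbb ET)$. Substituting $U'\le U+\sum_rU_r$ into (5) finishes the proof. ∎

### B.2 Proof for Lemma 6

For $\mu>0$, define
$$\Phi(\mu)=\int\Big(\rho^2-\min_j(L_j\tau+\mu\gamma_j)^2\Big)_+d\tau=\int_0^\rho2r\,\Big|\bigcup_j\{\tau:|L_j\tau+\mu\gamma_j|<r\}\Big|\,dr .$$
For fixed $r$, the intervals in the union have fixed lengths and centers $-\mu\gamma_j/L_j$. The length of the union is continuous and piecewise linear in $\mu$. In each connected component, the interval giving the right endpoint has center at least as large as the interval giving the left endpoint. So every slope is nonnegative. (This is the elementary one-dimensional case of Kneser–Poulsen monotonicity.) Hence $\Phi$ is nondecreasing.

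The first integrand is locally Lipschitz in $\mu$ and is differentiable at $\mu=1$ for all but finitely many $\tau$. Ties of the form $f_j\equiv\pm f_l$ cause no difficulty, because they persist for all $\mu$. By dominated convergence, $\Phi'(1)$ equals $-2$ times the integral in the lemma. ∎

### B.3 Proof for Lemma 7

Put $b=8(A+2)$. Fix a block $B$ and let $\theta=\theta_B$. We bound the expectation of $M=M_\pi\mathbf 1\{\hat z\in B,\ |s|<b\}$. In this proof $K$ depends on $A$ and $\eta$, but not on $A'$ or $\eta'$.

Write $g=(v+\tau\theta)/\sqrt{1+\tau^2}$, where $v$ is a unit vector in $\theta^\perp$. With respect to uniform measure in $v$ and Lebesgue measure in $\tau$, the density $\psi(v,\tau)$ is a constant times $(1+\tau^2)^{-n/2}$ times the density of $g$. It is bounded and Lipschitz in $\tau$. We have
$$s_j=\frac{f_j(\tau)}{\sqrt{1+\tau^2}}-\xi,\qquad f_j(\tau)=L_j\tau+\gamma_j,\quad L_j=\theta^\top(x_j-w),\quad\gamma_j=v^\top(x_j-w).$$
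All $|L_j|$ are at most $2R$. For $j\in B$ we have $|L_j|\ge\eta R/2$ and $\gamma_j=v^\top(a_j-w)$, so $|\gamma_j|\le A+1$.

*An ideal integrand.* Let $\rho(v)=\min(b,\min_{l\notin J}|\gamma_l|)$. Let $j_0$ minimize $|f_j(\tau)|$ over $B$, and put
$$M^0=\gamma_{j_0}f_{j_0}\mathbf 1\{|f_{j_0}|<\rho\}.$$
If $e<b$, the candidate nearest to $w$ lies outside $J$. Hence $\rho\le e$ in all cases. Both $M$ and $M^0$ are bounded in absolute value by $K\min(e+\sigma,1)$, and both vanish unless $\tau\in\mathcal I=[-K/R,K/R]$.

Lemma 6 gives $\int M^0d\tau\le0$ for each $v$. Replacing $\psi(v,\tau)$ by $\psi(v,0)$ therefore shows that
$$\mathbb EM^0\le Ke/R^2. \tag{6}$$
It remains to compare $M$ with $M^0$ for $\tau\in\mathcal I$.

*Other blocks.* Suppose that a candidate in another block $B'$ is at distance $h$ from the line $\mathbb R\theta$. The sine of the angle between $\theta$ and $\theta_{B'}$ is then at most $(h+A)/(\eta R)$. Merging the two blocks gives
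$$A'^2\le A^2+k\big(A+(h+A)/\eta\big)^2 .$$
For large $A'$, the projection of $x_l-w$ on $\theta^\perp$ thus has norm at least $A'/K$ for every $l\in J\setminus B$. On $\mathcal I$, the inequality $|s_l|\le b$ requires $|\gamma_l|\le K$. By the argument of Lemma 3(i) in $\theta^\perp$, the event that this happens for some such $l$, with $\tau\in\mathcal I$, has probability at most $K/(A'R)$. Discard this event.

*The threshold.* Put $\omega=K(\eta'+\sigma+1/R)$. On the rest of $\mathcal I$, the bound $|L_l|\le\eta'R+1$ for $l\notin J$ shows that $\min(b,\min_{l\notin B}|s_l|)$ is within $\omega$ of $\rho$. Also $|s_j-f_j|\le\omega$ for $j\in B$.

Discard the event that $||f_j|-\rho|\le2\omega$ for some $j\in B$, which has probability at most $K\omega/R$. The indicators in $M$ and $M^0$ now agree. Where they equal one, the winner $j$ satisfies $|M-\gamma_jf_j|\le K(\sigma+e/R)$.

*A different winner within the block.* If $j\neq j_0$, then $||f_j|-|f_{j_0}||\le3\sigma$. For one choice of sign, the affine function $f_j\mp f_{j_0}=\tilde L\tau+\tilde\gamma$ then has absolute value at most $3\sigma$. This gives $|\tilde\gamma|\le3\sigma+K|\tilde L|/R$, and so
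$$|\gamma_jf_j-\gamma_{j_0}f_{j_0}|=|\tilde\gamma f_j\pm\gamma_{j_0}(f_j\mp f_{j_0})|\le K(\sigma+|\tilde L|/R).$$
For each $v$, pair and sign, the relevant values of $\tau$ have measure at most $K/R$, and at most $6\sigma/|\tilde L|$ if $\tilde L\ne0$. Their total contribution is at most $K\sigma/R$.

Combining these estimates with (6),
$$\mathbb EM\le\frac KR\Big[\min(e+\sigma,1)\Big(\frac1{A'}+\eta'+\sigma+\frac1R\Big)+\sigma+\frac eR\Big].$$
Sum over the blocks, and take $A'$ large, $\eta'$ small and $R$ large. ∎

### B.4 Proof for Lemma 8

*Construction.* List the partitions of $J$ as $\pi_0,\dots,\pi_N$, each before all strictly coarser ones. Write $q_r=q_{\pi_r}$, so that $q_0=0$. Let $Q=64(N+1)$ and $A_0=1$. Let $A_r'$ be given by Lemma 7 for $(\varepsilon/2,\eta,A_r)$, and define recursively
$$\kappa_r=2\max_{i<r}\max(A_i^2,A_i'^2),\qquad A_r^2=\kappa_r\exp(Q).$$
Let $\eta'$ be the smallest of the corresponding values from Lemma 7, over all $r$ and $J$.

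Let $\chi_r$ vanish on $[A_r^2,\infty)$ and have derivative $\chi_r'(y)=\min\{1,Q^{-1}\log(A_r^2/y)\}$ below $A_r^2$. Set
$$G_0=0,\qquad G_r=G_{r-1}+\chi_r(q_r-G_{r-1}),\qquad V_J=1+\sum_{j\in J}\|x_j\|^2-G_N .$$
Since $\min(0,y-A_r^2)\le\chi_r(y)\le0$, induction gives $-A_r^2\le G_r\le0$. The function $\sqrt{q_r}$ is the distance to a set of configurations, so it is 1-Lipschitz. As $q_r$ only matters where $q_r<A_r^2$, the function $G_N$ is globally Lipschitz.

Put $b_r=8(A_r+2)$. If $\hat z\in J$ and $|s|>b_N$, then (1) gives $\Delta V_J\le-s^2+4|s|+A_N^2\le-1$. Let $Y_J=-1$ in this case, and $Y_J=\Delta V_J$ otherwise. This proves the first claim.

*First derivatives.* Now let $J$ be separated and $R$ large. A block contributes $q=\operatorname{tr}S-\lambda$ to $q_r$, where $\lambda$ is the top eigenvalue of $S=\sum_{j\in B}x_jx_j^\top$. Where $q$ is bounded, this eigenvalue is simple. So $q_r$ is smooth wherever it matters, and its gradient in $x_j$ is $2a_j$.

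From $\nabla G_r=(1-\chi_r')\nabla G_{r-1}+\chi_r'\nabla q_r$ we obtain
$$\nabla G_N=\sum_rp_r\nabla q_r,\qquad p_r=\chi_r'\prod_{i>r}(1-\chi_i'),\qquad\chi_0':=1 .$$
The $p_r$ are nonnegative and sum to one. If $p_r>0$, then $q_r\le A_r^2$, and for every $i>r$ we have $q_i>\kappa_i-A_{i-1}^2\ge A_r'^2$. Thus Lemma 7 applies to every partition with positive weight.

*Second derivatives.* Let dots denote derivatives as one candidate $x_j$ moves in the unit direction $g$. Let $\Pi$ be the projection on $\theta_B^\perp$. Then $\Pi\dot S\theta_B=(g^\top\theta_B)a_j+(\theta_B^\top x_j)\Pi g$, and the spectral gap of $S$ is at least $\lambda-q$. Second-order eigenvalue perturbation gives
$$\ddot\lambda\le2(g^\top\theta_B)^2+\frac{2(\sqrt q+\sqrt\lambda\,\|\Pi g\|)^2}{\lambda-q}\le2+K/R .$$
Since $\operatorname{tr}\ddot S=2$, we have $\ddot q_r\ge-K/R$ wherever $q_r$ matters. Along the motion, almost everywhere,
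$$\ddot G_r=(1-\chi_r')\ddot G_{r-1}+\chi_r'\ddot q_r+\chi_r''(y)(\dot q_r-\dot G_{r-1})^2,\qquad y=q_r-G_{r-1}.$$
Where $\chi_r''\neq0$, we have $y\ge\kappa_r$ and $|\chi_r''|=1/(Qy)$. There $|\dot q_r|\le2\sqrt y$ and $|\dot G_{r-1}|\le2A_{r-1}\le2\sqrt y$, so the last term is at least $-16/Q$. Consequently $\ddot G_N\ge-1/2$ for large $R$.

*Drift.* If $\hat z\in J$ and $|s|\le b_N$, Taylor's formula and (1) now give
$$\Delta V_J\le-\tfrac34s^2+2\sum_rp_rM_{\pi_r}\le-\tfrac12s^2+2\sum_rp_rM_{\pi_r}\mathbf 1\{|s|<b_r\}.$$
The second inequality uses $|M_{\pi_r}|\le(A_r+2)|s|$ when $p_r>0$. The weights are determined before the step, so Lemma 7 completes the proof. ∎

### B.5 Proof for Lemma 9

Set $\beta_1=1/8$. For $r=1,\dots,k$ in turn, apply Lemma 8 with $\eta_r=\sqrt{\beta_r/8}$ to define $V_J$ for $|J|=r$. It gives a value $\eta_r'$, which we may take to be at most $1/3$. Put $\beta_{r+1}=\min\{\beta_r/2,\eta_r'^2/(5k)\}$. Let $V_\emptyset=1$ and $Y_\emptyset=0$.

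Let $\zeta_J$ be independent auxiliary variables with smooth densities supported within $\beta_k/4$ of $7/8-\beta_1-\dots-\beta_{|J|}$. They lie in $[1/2,1]$. For nonnegative vectors $v=(v_J)$, define
$$F(v)=\mathbb E_\zeta\max_J(\zeta_Jv_J)^{3/2},\qquad W=F\big((V_J)_J\big).$$
The function $F$ is nondecreasing and homogeneous of degree $3/2$. It is smooth away from the origin. Indeed, coordinates below a third of the largest never attain the maximum, and a change of variables moves the others into the smooth densities. Near $(V_J)_J$, its Hessian is therefore $O(1/R)$.

We have $\max_J\zeta_JV_J\in[R^2/2,\ kR^2+K]$. For large $R$ this gives $R/2\le\sum_J\partial_JF\le2\sqrt kR$.

If $\partial_JF>0$, then $J$ attains the maximum for some $\zeta$, so $J\neq\emptyset$. Put $r=|J|$. Comparing $J$ with $J\setminus\{j\}$ for $j\in J$, and with $J\cup\{l\}$ for $l\notin J$, gives
$$\|x_j\|^2\ge\beta_rR^2/4-K,\qquad\|x_l\|^2\le4k\beta_{r+1}R^2+K .$$
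For large $R$, the set $J$ is thus $(\eta_r,\eta_r')$-separated and contains every outer candidate. Monotonicity of $F$, Taylor's formula and Lemma 8 yield
$$\mathbb E\Delta W\le-\frac R4\,\mathbb E\big[\min(s^2,1)\mathbf 1\{\hat z\text{ is outer}\}\big]+2\sqrt k\,\varepsilon e+K\sigma+\frac{K(e+\sigma)}R .$$

At a $\delta$-clear step with outer candidate $j$, apply Lemma 3(ii) with $L=\|x_j-w\|$. Candidate $j$ wins with $|s|\ge c_0\delta/4$ with probability at least $c\delta/R$. The first term is then at most $-c\delta^3$. Rescale $\varepsilon$ and take $R$ large. ∎

### B.6 Proof for Theorem 10

Take $\delta$ from Lemma 5. Summing Lemma 9 over the excursion gives
$$c\delta^3U\le K(1+R_0^3)+\varepsilon\mathcal E+K\sigma\mathbb ET .$$
Insert this into Lemma 5, and choose $\varepsilon$ so that the coefficient of $\mathcal E$ on the right is at most $1/2$. Then fix $R_*$ large and $\sigma_*$ small. ∎

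## C Proofs for Global Convergence in Section 4.3

### C.1 Proof for Lemma 11

Call a configuration *good* if it has a neighborhood and a constant $p>0$ such that (3) holds for every admissible process with $\sigma\le p$ started in that neighborhood. Otherwise call it *bad*. The bad configurations form a closed set. By compactness, it suffices to show that this set is empty.

An *$(i,g)$-successor* of $X$ is a configuration obtained by one noise-free step with subsystem $i$, direction $g$ and some choice among tied winners.

*Step 1: if $X$ is bad, there is $i$ with $D_i(X)>0$ such that every $g$ gives a bad $(i,g)$-successor.*

Suppose not, and let $I=\{i:D_i(X)=0\}$. For each $i\notin I$, choose $g^{(i)}$ whose successors are all good. Measure the distance between configurations by $\sum_j\|x_j-x_j'\|$.

By continuity there are $h\in(0,d_0]$ and $p'>0$ with the following property. From within $h$ of $X$, a step with $z=i\notin I$, $\|g-g^{(i)}\|\le h$ and $\sigma\le\min(h,p')$ leads to a configuration from which (3) holds with constant $p'$.

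Start within $h'<h/2$ of $X$. Run until $\sum(e_t+\sigma)$ exceeds $h/2$, or $\lfloor h'/\sigma\rfloor$ steps have passed, or the next subsystem lies outside $I$. All executed steps have $e_t<d_0$. Lemma 4(ii), with monotone convergence if $\sigma=0$, gives $\mathbb E\sum(e_t+\sigma)\le Ch'$.

For small $h'$, the sum stays at most $h/2$ with probability at least $1/2$. On this event, either the run lasts $\lfloor h'/\sigma\rfloor$ steps, or the next step has $z\notin I$. In the latter case $\|g-g^{(z)}\|\le h$ with probability bounded below, and the error of that step is bounded. Hence $X$ is good, a contradiction.

*Step 2: a bad configuration can be put in general position.*

Call a candidate *free* if it is not in the affine hull of any three of the other $m+k-1$ points among the $w_i$ and $x_j$. Suppose that $X$ is bad and that $x_l$ is not free. Take $i$ from Step 1. No free candidate lies on the line through $w_i$ and $x_l$. So for a nonempty open set of $g$, candidate $l$ strictly beats every free candidate.

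For nonzero $v$ and $r$, every level set of $g\mapsto(v^\top g)(g^\top r)$ has measure zero on the sphere. No candidate equals $w_i$, so each possible updated position $x_j-gg^\top(x_j-w_i)$ avoids a given hyperplane for almost every $g$. Since $n\ge3$, we can choose $g$ in the open set so that any winner becomes free.

Previously free candidates stay free. Indeed, if $x_j\in\operatorname{aff}(x',a,b)\setminus\operatorname{aff}(a,b)$ for the new position $x'$, then $x'\in\operatorname{aff}(x_j,a,b)$, which was excluded. After at most $k$ steps we reach a bad configuration in which all candidates are free.

*Step 3: an extremal argument.*

In this configuration, the lines through $w_i$ and $x_i$ for $i\le m$ are pairwise disjoint and avoid the candidates $j>m$. Let $\theta_i$ be the direction of $x_i-w_i$. For $i\le m$, define the truncated cones
$$\mathcal K_i=\{w_i+r\theta:\ 0\le r\le\|x_i-w_i\|,\ \|\theta\|=1,\ \angle(\theta,\theta_i)\le\alpha\},$$
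and let $\mathcal K_j=\{x_j\}$ for $j>m$. For small $\alpha>0$, every line through $w_i$ with direction within $\alpha$ of $\theta_i$ misses all $\mathcal K_j$ with $j\neq i$.

Among the bad configurations in the compact set $\prod_j\mathcal K_j$, choose one minimizing $\sum_{i\le m}\|x_i-w_i\|$. Take $i$ from Step 1 and write $x_i=w_i+r\theta$, where $r>0$. Choose a unit vector $v\perp\theta$ with $v^\top(x_j-w_i)\neq0$ for all $j\ne i$, and with $v^\top\theta_i>0$ if $\theta\neq\theta_i$.

For small $\beta>0$ and $g=v\cos\beta-\theta\sin\beta$, candidate $i$ is the unique winner. It moves to
$$w_i+r\cos\beta\,(\theta\cos\beta+v\sin\beta)\in\mathcal K_i .$$
This successor is bad and has a smaller sum, a contradiction. ∎

### C.2 Proof for Theorem 12 and Corollary 13

Take $R_*$ and $\sigma_*$ from Theorem 10, and $p$ from Lemma 11. If $\sigma>\min(\sigma_*,p)$, the error bound follows directly from Lemma 4(i). Otherwise, stop everything below at $T$.

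First wait until $R\le R_*$. Then divide time into rounds with two phases. The first phase lasts until its accumulated error exceeds $1/p$ or $\lfloor p/\sigma\rfloor$ steps have passed. The second, possibly empty, lasts until $R\le R_*$ again.

Before the last step of a first phase, the candidates have moved by at most $1/p+p$. So the total error of that phase and the radius at its end are at most $C$. By Theorem 10, the second phase has expected error at most $C$ plus $C\sigma$ times its expected length. The initial wait satisfies the same bound with an additional $CR_0^3$.

By Lemma 11, each first phase reaches $T$ or lasts $\lfloor p/\sigma\rfloor$ steps with conditional probability at least $p$. There are at most $1+2\sigma T/p$ such phases. The expected number of rounds is therefore at most $(1+2\sigma T/p)/p$. Adding the contributions proves the error bound.

The total movement of the candidates is at most $\sum_t(e_t+\sigma)$, and each take-over uses at least $d/3$ of it. A misassignment requires $|g^\top(x_j-w)|\le e+2\sigma$ for some candidate farther than $d/3$ from $w$. By Lemma 3(i), this has probability at most $C(e+\sigma)$. The other two bounds follow.

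For $\sigma=0$, let $T\to\infty$. The total error, total movement and both counts are almost surely finite. Thus all candidates converge and $e_t\to0$, which gives Corollary 13. ∎

## D Proofs for Sections 4.4 and 5.1

### D.1 Proof for Theorem 14

The upper bounds follow from Theorem 12. By (4), each step multiplies the expectation of $\tilde D_z^3$ by at most a constant $\varrho<1$. A switch changes the active value $\tilde D_z$ by at most 2.

If $\varrho^{T_d}\le1/8$, induction and Minkowski's inequality give $(\mathbb E\tilde D_z^3)^{1/3}\le4$ at the start of every dwell interval. The $r$th step of each interval thus has $\mathbb Ee^3\le C\varrho^r$. For large $T_d$, each interval ends with a candidate attached to its subsystem with probability at least $1-1/(4m)$.

Consider a candidate of initial norm $R_0$. While its norm is at least $R_0/2$, it wins with probability at most $Ce/R_0$. By (1), a win changes its squared norm by at most $e^2+2e$. Over $N$ full cycles, stopped when the norm falls below $R_0/2$, the expected total variation of the squared norm is at most $CN/R_0$.

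Take $N=\lfloor cR_0^3\rfloor$ with $c$ small. By Markov's inequality, the norm stays at least $R_0/2$ throughout with probability at least $3/4$.

In each of these cycles, therefore, with probability at least $1/2$ all $m$ subsystems have an attached candidate at some time, while only $m-1$ candidates are available. This forces a take-over within the cycle. The expected number of take-overs is at least $N/2$, and $\sum_te_t$ is at least $d/3$ times their number. ∎

### D.2 Proof for Corollary 15

Condition on the switching and noise sequences. The SARX recursion gives
$$\phi_t=A\phi_{t-n}+B\,(u_{t-1},\dots,u_{t-n})^\top+b_t .$$
Here $A$ and $B$ depend on the preceding $n$ active subsystems, and $\|b_t\|\le Cn_{\max}$. We may assume $n_{\max}\le1$. For larger noise the same argument applies with constants that also depend on $n_{\max}$.

For each of the $m^n$ possible words, $\det B$ is a polynomial in the parameters. It is not identically zero, because $B$ is a permutation matrix when every subsystem equals $y_t=u_{t-n_c}$. So for almost every system, all these matrices are invertible.

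Let $t_r$ be the $r$th retained time. Let $\mathcal F_{r-1}$ be generated by the switching, the noise, $t_r$ and the history up to $\phi_{t_r-n}$. Given $\mathcal F_{r-1}$, the vector $\phi_{t_r}$ is Gaussian conditioned on having norm at least one. The underlying mean $\mu$ is bounded, and the covariance $\Sigma$ belongs to a finite set of positive definite matrices.

The direction therefore has density proportional to
$$\int_1^\infty\rho^{\,n-1}\exp\Big(-\tfrac12(\rho g-\mu)^\top\Sigma^{-1}(\rho g-\mu)\Big)\,d\rho .$$
This is positive and smooth in $(g,\mu)$, so Assumption 1 follows by compactness. Assumption 2 holds because $\|\phi_{t_r}\|\ge1$. If only finitely many samples are retained, append artificial noise-free samples with independent uniform directions. Theorem 12 and Corollary 13 now apply. ∎
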